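# CRITICAL STEP EXPONENTS FOR A PARALLEL PROJECTION ALGORITHM OVER SPECTRAHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Li's anchored parallel algorithm for inverse-strongly monotone variational inequalities over one set $C$, without the outer nonexpansive mapping, and assume only that the averaged inequality is solvable. The steps $\lambda_n$ decrease to zero, and the anchor weights $\alpha_n$ are nonsummable and $o(\lambda_n)$. Let $C$ range over the sets defined by linear matrix inequalities of sizes $d_1,\dots,d_\nu$. We prove that the algorithm finds the solution nearest to the anchor on all such problems if and only if $\lambda_n^q=o(\alpha_n)$ in an averaged sense, where
$$q=2+\frac1{2^{D+1}-1},\qquad D=\sum_{b=1}^{\nu}(d_b-1).$$
Thus $q=3$ for polyhedra. For the cone of positive semidefinite matrices of any order at least three, the exact exponent is $7/3$. In finite dimensions, with no anchor and nonsummable steps, the exact condition for convergence to some solution is $\sum\lambda_n^q<\infty$.

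*Key Words:* inconsistent feasibility problem; inverse-strongly monotone mapping; linear matrix inequality; facial reduction.

*Mathematics Subject Classification:* 47J25, 47H05, 90C22.

## 1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Our starting point is the feasibility problem
$$\text{find a point of }\ \mathcal F:=\bigcap_{i=1}^r VI(C,A_i), \tag{1.1}$$
where $VI(C,A)$ is the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Each $A_i:C\to H$ is $\mu$-inverse-strongly monotone for some $\mu>0$, that is,
$$\langle A_ix-A_iy,x-y\rangle\ge\mu\|A_ix-A_iy\|^2,\quad\forall x,y\in C.$$
Throughout, $\eta_1,\dots,\eta_r$ are positive weights with sum one.

Building on Iiduka and Takahashi [6], Li [7] solved (1.1) by averaging projected forward steps. For a common step size, his Corollary 2.2 reads as follows.

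**Theorem L.** *Suppose that $\mathcal F\ne\emptyset$, $u,x_1\in C$ and $0<\lambda<2\mu$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Then the iterates*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^r\eta_iP_C(x_n-\lambda A_ix_n)$$
*converge strongly to $P_{\mathcal F}u$.*

We ask how far this survives without the hypothesis $\mathcal F\neq\emptyset$. The natural substitute for $\mathcal F$ is the closed convex set
$$\Omega:=VI\Big(C,\sum_{i=1}^r\eta_iA_i\Big).$$
It is well known that $\Omega=\mathcal F$ whenever $\mathcal F\ne\emptyset$. For $C=H$ and $A_i=I-P_{C_i}$, it is the set of least-squares solutions studied by Combettes [5].

A constant step need not reach $\Omega$. Take $C=[0,\infty)$, $A_{1}x=x-1$, $A_2x=x+1$, equal weights and $\lambda\le1$. Then $\Omega=\{0\}$, but $x_{n+1}\ge\gamma_n\lambda/2$. Averaging projected points pushes the iterate away from the boundary, an effect that Yuan, Zaheer and Reddi [14] call the curse of primal averaging. Projecting after averaging would avoid it, but our subject is the order of operations in Theorem L. We therefore study
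$$u,x_1\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^r\eta_iP_C(x_n-\lambda_nA_ix_n) \tag{1.2}$$
under the following conditions:

**(A)** $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, $\liminf\gamma_n>0$, and $\{\lambda_n\}$ is positive, nonincreasing and tends to zero;

**(B)** $\alpha_n>0$, $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n\to0$.

The usual analysis of such methods bounds the error of one step by a multiple of $\lambda_n^2$. This gives the condition $\sum\lambda_n^2<\infty$ in Passty's splitting [10], in incremental methods [2], and in the method of Nedić, Ozdaglar and Parrilo [9]. The last contains (1.2) for gradients, equal weights and $\alpha_n=\beta_n=0$. In iterative regularization [1,4], the corresponding condition is $\lambda_n^2=o(\alpha_n)$.

We show that on a spectrahedron the exponent $2$ can always be increased, and we determine by exactly how much for given matrix sizes. Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices with the trace inner product, and let $\mathbb S^d_+$ be its positive semidefinite cone. A nonempty set $C$ is *of type* $\mathbf d=(d_1,\dots,d_\nu)$, where $\nu\geq1$, if
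$$C=\{x\in H: M_b(x)\succeq0,\ 1\le b\le\nu\}$$
for some continuous affine maps $M_b:H\to\mathbb S^{d_b}$. We put
$$D=\sum_{b=1}^\nu(d_b-1),\qquad q=2+\frac1{2^{D+1}-1}. \tag{1.3}$$
The critical exponents are thus $3,\ 7/3,\ 15/7,\ 31/15,\dots$. To our knowledge, they have not appeared before as step-size thresholds.

Several tools come from earlier work. Comparison with a regularized path goes back to [1,4]. Lemma 1.4 uses the facial reduction of Borwein and Wolkowicz [3]. The repeated squaring in it is the mechanism of Sturm's error bound [12], and the separate treatment of polyhedral steps follows an idea of [8]. The cone in Lemma 1.5 is modelled on examples of Sturm [12] and Khachiyan (see [11]). Our contribution is to tie this geometry to the iteration (1.2) in both directions.

Below, $c$ denotes positive constants that may change from line to line. The symbol $\asymp$ means that a ratio stays between two positive constants.

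Under (A) and (B), let $n'$ be the least integer greater than $n$ with $\alpha_n+\dots+\alpha_{n'-1}\ge1$. Put $I_n=\{n,\dots,n'-1\}$, so that $1\le\sum_{j\in I_n}\alpha_j\le2$. We call a nonnegative sequence $\{\varepsilon_n\}$ *negligible* if
$$\lim_{n\to\infty}\sum_{j\in I_n}\varepsilon_j=0.$$
Summable sequences and sequences that are $o(\alpha_n)$ are negligible. The first lemma is a variant of Xu's lemma [13].

**Lemma 1.1.** *Assume (A) and (B). If $s_n,\varepsilon_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\varepsilon_n$ for large $n$, then*
$$\limsup_{n\to\infty} s_n\le3\limsup_{n\to\infty}\sum_{j\in I_n}\varepsilon_j.$$

**Proof.** Let $E>\limsup_n\sum_{j\in I_n}\varepsilon_j$. For large $n$ we have $s_{n'}\le e^{-1}s_n+E$, and $s_j\le s_n+E$ for $j\in I_n$. The upper limit of $s_j$ along $n,n',n'',\dots$ is therefore at most $2E$, and the full upper limit is at most $3E$. $\square$

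Give $H^r$ the inner product $\langle k,l\rangle=\sum\eta_i\langle k_i,l_i\rangle$, and identify points of $H$ with constant tuples. Write $\bar k=\sum\eta_ik_i$ and $k^\circ=k-\bar k$. Then $\|k\|^2=\|\bar k\|^2+\|k^\circ\|^2$.

A *datum* $(C,p,a)$ consists of $C$, a point $p\in C$ and a tuple $a\in H^r$ such that $\langle\bar a,x-p\rangle\ge0$ for all $x\in C$. Each $p\in\Omega$ gives a datum, with $a_i=A_ip$. Put $\sigma=\|a^\circ\|$, $K_p=\bigcup_{\lambda>0}(C-p)/\lambda$ and
$$J(k)=\|(k+a)^\circ\|^2+2\langle\bar a,\bar k\rangle=\|k^\circ\|^2+2\langle a,k\rangle+\sigma^2,\qquad m=\inf_{K_p^r}J.$$
Note that $0\le m\le\sigma^2$. The iteration will be controlled by the function
$$\varphi(\lambda)=\min\big\{J(k)-m+\lambda\|\bar k\|^2:\ p+\lambda k_i\in C,\ 1\le i\le r\big\},\quad\lambda>0. \tag{1.4}$$
The objective is continuous and strongly convex, so it has a unique minimizer $k(\lambda)$. Put $z(\lambda)=p+\lambda\bar k(\lambda)$.

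**Lemma 1.2.** *We have $0\le\varphi\le\sigma^2$, and $\varphi(\lambda)\to0$ as $\lambda\to0$. Moreover, for $0<\lambda'<\lambda$,*
$$\|z(\lambda)-p\|^2\le\lambda\varphi(\lambda),\qquad\|z(\lambda)-z(\lambda')\|\le2\sigma\big(\sqrt\lambda-\sqrt{\lambda'}\big).$$

**Proof.** The tuple $k=0$ is always admissible in (1.4). Every admissible tuple lies in $K_p^r$, and every tuple in $K_p^r$ is admissible for small $\lambda$. These facts give all the assertions except the last.

Comparison with $k=0$ also gives $\|(k(\lambda)+a)^\circ\|\le\sigma$, so $\|k(\lambda)^\circ\|\le2\sigma$. The tuple $v=\lambda k(\lambda)$ minimizes
$$\lambda^{-1}\|v^\circ\|^2+2\langle a,v\rangle+\|\bar v\|^2$$
over $(C-p)^r$. Let $v'=\lambda'k(\lambda')$ and $w=v-v'$. Adding the two optimality conditions, we obtain
$$\|\bar w\|^2+\frac{\|w^\circ\|^2}{\lambda}\le\Big(\frac1{\lambda'}-\frac1\lambda\Big)\langle (v')^\circ,w^\circ\rangle\le2\sigma\,\frac{\lambda-\lambda'}\lambda\,\|w^\circ\|.$$
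Hence $\|\bar w\|\le\sigma(\lambda-\lambda')/\sqrt\lambda\le2\sigma(\sqrt\lambda-\sqrt{\lambda'})$. $\square$

**Lemma 1.3.** *Let $x\in H$, $g\in H^r$ and $\lambda>0$. Define $l\in H^r$ by $p+\lambda l_i=P_C(x-\lambda a_i-\lambda g_i)$, and let $k\in H^r$ satisfy $p+\lambda k_i\in C$ for all $i$. Then $y=p+\lambda\bar l$ and $z=p+\lambda\bar k$ satisfy*
$$\|y-z\|^2\le\|x-z\|^2-2\lambda\langle\bar g,x-z\rangle+\lambda^2\|g\|^2+\lambda^2\big(J(k)-J(l)\big).$$

**Proof.** Put $Y=p+\lambda l$ and $Z=p+\lambda k$. The tuple $Y$ is the projection of $X=x-\lambda a-\lambda g$ onto $C^r$, so $\|Y-X\|^2+\|Y-Z\|^2\le\|Z-X\|^2$. Equivalently,
$$\|Y-x+\lambda a\|^2+\|Y-Z\|^2+2\lambda\langle g,Y-Z\rangle\le\|Z-x+\lambda a\|^2.$$
Separating the mean from the centred part gives
$$\|Z-x+\lambda a\|^2=\lambda^2J(k)+\|z-x\|^2+2\lambda\langle\bar a,p-x\rangle+\lambda^2\|\bar a\|^2,$$
and the same identity holds for $Y,l,y$. Let $w=(Y-Z)^\circ+(y-x)$, so that $Y-Z=w+(x-z)$. The inequality becomes
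$$\|y-z\|^2+\|w\|^2+2\lambda\langle g,w\rangle+2\lambda\langle\bar g,x-z\rangle\le\|x-z\|^2+\lambda^2\big(J(k)-J(l)\big).$$
Finally, $\|w\|^2+2\lambda\langle g,w\rangle\ge-\lambda^2\|g\|^2$. $\square$

**Lemma 1.4.** *If $C$ is of type $\mathbf d$, then every datum $(C,p,a)$ satisfies $\varphi(\lambda)=O(\lambda^{q-2})$ as $\lambda\to0$. If $H=\mathbb S^d$ and $C=\mathbb S^d_+$, then $\varphi(\lambda)=O(\lambda^{1/3})$.*

**Proof.** Collect the $M_b$ in one block diagonal matrix $M$, and write $M(p+w)=M_0+Lw$ with $L$ linear.

*Reductions.* The set $C$ is invariant under translations by $\ker L$, so $\bar a\perp\ker L$. The problems defining $m$ and $\varphi$ split along $\ker L$ and its orthogonal complement. The part in $\ker L$ contributes zero, on taking $k_i=-P_{\ker L}a_i$ there. We may thus assume that $\dim H<\infty$.

Let $E=\operatorname{span}(C-p)$, and choose $v\in E$ with $p+v$ in the relative interior of $C$. Suppose that $M(p+v)\xi=0$. The affine function $\xi^\top M(\cdot)\xi$ is nonnegative on $C$ and vanishes at $p+v$, so it vanishes on $C$. Hence $M(\cdot)\xi=0$ on $p+E$. After deleting this common kernel from each block, we may assume that
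$$C=\{p+w:w\in E,\ M_0+Lw\succeq0\},\qquad M_0+Lv\succ0.$$
No block has become larger.

Let $U$ be a direct sum of subspaces of the blocks. Write $X|_U$ for the restriction to $U$ of a quadratic form $X$, and put
$$K(U)=\{w\in E:(Lw)|_U\succeq0\}.$$
For $U_0=\ker M_0$ we have $K_p\subset K(U_0)$ and $(Lv)|_{U_0}\succ0$.

*A lifting estimate.* Let $Q\succeq0$ be a block diagonal form on $U$ whose kernel $U'$ lies in $U_0$. There is a constant $c$ such that, for $0<\varepsilon\le1\le T$ and $w\in K(U')$ with $\|w\|\le T$,
$$\tau Q+\big(L(w+\varepsilon v)\big)|_U\succeq0\quad\text{whenever }\tau\ge cT^2/\varepsilon. \tag{1.5}$$
Indeed, write $\xi\in U$ as $\xi'+\xi''$ with $\xi'\in U'$ and $\xi''\perp U'$. For suitable $c_1,c_2>0$, the value of the form at $\xi$ is at least
$$c_1\varepsilon\|\xi'\|^2-2c_2T\|\xi'\|\|\xi''\|+(c_1\tau-c_2T)\|\xi''\|^2,$$
and (1.5) follows.

Call $Q$ *regular* if each of its blocks is either zero or positive definite. In that case, arguing block by block gives the better estimate
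$$\tau Q+(Lw)|_U\succeq0\quad\text{whenever }\tau\ge cT. \tag{1.6}$$

*Facial reduction.* For $j=1,2,\dots$, choose as long as possible a vector $w_j\in K(U_{j-1})$ with
$$\langle\bar a,w_j\rangle=0,\qquad Q_j:=(Lw_j)|_{U_{j-1}}\ne0,$$
and put $U_j=\ker Q_j$. The dimensions decrease, so the process ends at some $U_\ell$. If $Q_j$ is not regular, the dimension in some block decreases and remains positive. This happens at most $d_b-1$ times in block $b$. Hence at most $D$ of the forms $Q_j$ are not regular.

The functional $\langle\bar a,\cdot\rangle$ is nonnegative on every $K(U_j)$. For $w\in K(U_0)$, (1.5) with $Q=M_0$ gives $w+\varepsilon v\in K_p$. For $w\in K(U_j)$ with $j\ge1$, it gives $w+\varepsilon v+\tau w_j\in K(U_{j-1})$ for large $\tau$. The assertion follows by induction, letting $\varepsilon\to0$.

In particular, $\bar a$ is orthogonal to the subspace $E_0=\{w\in E:(Lw)|_{U_\ell}=0\}$. Since the process has ended, $\langle\bar a,w\rangle>0$ for every nonzero $w\in K(U_\ell)\cap E_0^\perp$. By compactness, $\langle\bar a,w\rangle\ge c\|w\|$ on this cone.

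Adding one vector of $E_0$ to all the $k_i$ changes neither $J(k)$ nor membership in $K(U_\ell)^r$. In minimizing $J$ over $K(U_\ell)^r$ we may therefore require $\bar k\perp E_0$, and then $J$ is coercive. So the minimum is attained at some $k^*$. Since $K_p\subset K(U_\ell)$, we have $J(k^*)\le m$.

*Return to $C$.* Fix $\varepsilon\in(0,1]$ and start from $k^*$. For $j=\ell,\dots,1$, move the current tuple from $K(U_j)^r$ into $K(U_{j-1})^r$ by adding the same vector to all its entries. If the entries have norm at most $T\ge1$, add $cTw_j$ when $Q_j$ is regular, and $\varepsilon v+cT^2\varepsilon^{-1}w_j$ otherwise. These choices work by (1.6) and (1.5).

A regular step replaces $T$ by $cT$ and preserves $J$. Any other step replaces $T$ by $cT^2/\varepsilon$ and increases $J$ by $2\varepsilon\langle\bar a,v\rangle$. We arrive at $k\in K(U_0)^r$ with
$$J(k)\le m+c\varepsilon,\qquad\max_i\|k_i\|\le T:=c\,\varepsilon^{1-2^D}.$$
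By (1.5) with $Q=M_0$, the tuple $k+\varepsilon v$ is admissible in (1.4) for
$$\lambda=\frac{\varepsilon}{cT^2}=c'\varepsilon^{2^{D+1}-1}.$$
Thus $\varphi(\lambda)\le c\varepsilon+c\lambda T^2\le c\varepsilon$, which proves the first assertion.

For $C=\mathbb S^d_+$, take $L$ to be the identity. Here $\bar a\succeq0$ and $\bar ap=0$, so $\operatorname{ran}\bar a\subset U_0$. If the inclusion is strict, let $w_1$ be the orthogonal projector onto $U_0\cap\ker\bar a$, which gives $U_1=\operatorname{ran}\bar a$. The process ends at $\operatorname{ran}\bar a$, because $\bar a$ is positive definite there. It thus has at most one step, and the argument applies with $1$ in place of $D$. $\square$

**Lemma 1.5.** *For every type $\mathbf d$ there is a datum $(K,0,a)$, with $r=2$ and equal weights, such that $\varphi(\lambda)\asymp\lambda^{q-2}$ as $\lambda\to0$. Here $K$ is a cone of type $\mathbf d$ in a Euclidean space of dimension at most $D+2$. For $\mathbf d=(2)$ one may take $K=\mathbb S^2_+$.*

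**Proof.** If $D=0$, take $K=[0,\infty)$ and $a=(-1,1)$. Then $J(k)=(\frac12(k_1-k_2)-1)^2$, $m=0$ and $\varphi(\lambda)=\lambda/(1+\lambda)$.

Let $D\ge1$, and use coordinates $(h_0,\dots,h_D,f)$ in $\mathbb R^{D+2}$. Partition $\{1,\dots,D\}$ into sets $S_b$, possibly empty, with $|S_b|=d_b-1$. Define $K$ by
$$\begin{pmatrix}\operatorname{diag}(h_j)_{j\in S_b}&\frac1{\sqrt2}(h_{j-1})_{j\in S_b}\\[2pt] \frac1{\sqrt2}(h_{j-1})_{j\in S_b}^\top&f\end{pmatrix}\succeq0,\qquad1\le b\le\nu.$$
For $\mathbf d=(2)$ this is an isometric copy of $\mathbb S^2_+$. Every point of $K$ satisfies
$$f\ge0,\qquad h_j\ge0,\qquad h_{j-1}^2\le2fh_j\qquad(1\le j\le D). \tag{1.7}$$

Let $e_0,e_f$ be the unit vectors of the coordinates $h_0,f$. Put $a_1=e_f-e_0$ and $a_2=e_f+e_0$. This defines a datum, and
$$J(k)=\big\|\tfrac12(k_1-k_2)-e_0\big\|^2+f(k_1)+f(k_2).$$
The two points with $h_0=\pm1$, $h_j=\varepsilon^{1-2^j}$ for $j\ge1$, and $f=D\varepsilon$ belong to $K$, by Schur complements. They give $J=2D\varepsilon$ for every $\varepsilon>0$, so $m=0$.

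Now take $k=k(\lambda)$ and $\varepsilon=\varphi(\lambda)$, with $\lambda$ so small that $\varepsilon\le1/4$. Since $J(k)\le\varepsilon$, one of $k_1,k_2$ has $|h_0|\ge1/2$ and $f\le\varepsilon$. For this point, (1.7) gives $\varepsilon>0$ and
$$\frac{h_j}{2\varepsilon}\ge\Big(\frac{h_{j-1}}{2\varepsilon}\Big)^2,\qquad\text{hence}\qquad h_D\ge2\varepsilon(4\varepsilon)^{-2^D}.$$
The other point has $h_D\ge0$. Therefore
$$\varepsilon\ge\lambda\|\bar k\|^2\ge\lambda\varepsilon^2(4\varepsilon)^{-2^{D+1}},$$
that is, $\varphi(\lambda)\ge c\lambda^{q-2}$. Lemma 1.4 supplies the upper bound. $\square$

## 2 Main results

A *problem over $C$* consists of finitely many inverse-strongly monotone mappings $A_i:C\to H$, weights $\eta_i$ for which $\Omega\ne\emptyset$, and points $u,x_1\in C$.

**Theorem 2.1.** *Fix a type $\mathbf d$, and let $q$ be given by (1.3). For control sequences satisfying (A) and (B), the following are equivalent:*

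(i) *for every problem over every set of type $\mathbf d$ in a real Hilbert space, the sequence (1.2) converges strongly to $P_\Omega u$;*

(ii) *the sequence $\{\lambda_n^q\}$ is negligible.*

*Moreover, there is a single such problem, depending only on $\mathbf d$, on which convergence to $P_\Omega u$ fails whenever (ii) fails. It has dimension at most $D+3$, and its two mappings are gradients of convex functions. If $\sup_n\sum_{j\in I_n}\lambda_j^q=\infty$, its iterates are unbounded.*

**Proof.** Steps 1–3 prove sufficiency, and Steps 4 and 5 prove necessity. Condition (B) is used only in Step 3 and in the last paragraph of Step 5.

**Step 1.** *An estimate for one iteration.*

Consider a problem over a set of type $\mathbf d$. Fix $p\in\Omega$ and use the datum with $a_i=A_ip$. Put
$$y_n=\sum_{i=1}^r\eta_iP_C(x_n-\lambda_nA_ix_n),\quad z_n=z(\lambda_n),\quad s_n=\|x_n-z_n\|^2,\quad\Delta_n=\|z_{n+1}-z_n\|.$$
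By Lemma 1.2 and the monotonicity of $\{\lambda_n\}$, we have $z_n\to p$ and $\sum\Delta_n<\infty$.

Let $g^n=(A_ix_n-a_i)_i$, so that $\langle\bar g^n,x_n-p\rangle\ge\mu\|g^n\|^2$. Take $n$ so large that $\lambda_n\le\mu/2$. Young's inequality gives
$$-2\lambda_n\langle\bar g^n,x_n-z_n\rangle+\lambda_n^2\|g^n\|^2\le-\frac{\mu\lambda_n}2\|g^n\|^2+\frac{\lambda_n}\mu\|z_n-p\|^2.$$
Apply Lemma 1.3 with $x=x_n$, $g=g^n$ and $k=k(\lambda_n)$, and denote the resulting tuple $l$ by $l^n$. Using Lemma 1.2, we get
$$\|y_n-z_n\|^2\le s_n-\lambda_nR_n+\varepsilon_n, \tag{2.1}$$
where
$$R_n=\frac\mu2\|g^n\|^2+\lambda_n\big(J(l^n)-m\big),\qquad\varepsilon_n=\Big(1+\frac1\mu\Big)\lambda_n^2\varphi(\lambda_n).$$
Both terms of $R_n$ are nonnegative. By Lemma 1.4, $\varepsilon_n=O(\lambda_n^q)$.

Convexity of the squared norm and the inequality $(t+\Delta)^2\le(1+\Delta)(t^2+\Delta)$ now yield
$$s_{n+1}\le(1+\Delta_n)\big[(1-\alpha_n)s_n+\alpha_n\|u-z_n\|^2-\gamma_n\lambda_nR_n+\varepsilon_n+\Delta_n\big]. \tag{2.2}$$

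**Step 2.** *If $R_n\to0$ and $x_n\rightharpoonup x^*$ along a subsequence, then $x^*\in\Omega$.*

All limits in this step are along the subsequence. We have $x^*\in C$ and $A_ix_n\to a_i$. Hence
$$\mu\|A_ix_n-A_ix^*\|^2\le\langle A_ix_n-A_ix^*,x_n-x^*\rangle\to0,$$
so $A_ix^*=a_i$.

Next, $\|y_n-x_n\|\le\lambda_n\max_i\|A_ix_n\|\to0$. The definition of $J$ gives
$$R_n\ge2\langle\bar a,y_n-p\rangle-\lambda_nm,$$
and so $\langle\bar a,x^*-p\rangle\le0$. For $x\in C$ it follows that $\langle\bar a,x-x^*\rangle\ge\langle\bar a,x-p\rangle\ge0$. Thus $x^*\in\Omega$.

**Step 3.** *Condition (ii) implies (i).*

Take $p=P_\Omega u$. By (ii), $\{\varepsilon_n\}$ is negligible. The products $\Pi_n=\prod_{j<n}(1+\Delta_j)$ are bounded, so (2.2) and Lemma 1.1, applied to $s_n/\Pi_n$, show that $\{x_n\}$ is bounded. Consequently $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$.

By the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and (2.1),
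$$\begin{aligned}\|x_{n+1}-z_n\|^2&\le\beta_ns_n+\gamma_n\|y_n-z_n\|^2+2\alpha_n\langle u-z_n,x_{n+1}-z_n\rangle\\&\le(1-\alpha_n)s_n+\varepsilon_n+\alpha_n\zeta_n,\end{aligned}$$
where
$$\zeta_n=2\langle u-z_n,x_{n+1}-z_n\rangle-\frac{\gamma_n\lambda_n}{\alpha_n}R_n.$$

Suppose that $\zeta_n\ge\zeta>0$ along a subsequence. Since $\gamma_n\lambda_n/\alpha_n\to\infty$, we have $R_n\to0$ along it. Pass to a further subsequence with $x_n\rightharpoonup x^*$. Step 2 gives $x^*\in\Omega$, whence $\zeta\le2\langle u-p,x^*-p\rangle\le0$, a contradiction. Thus $\limsup\zeta_n\le0$.

In the inequality
$$s_{n+1}\le(1-\alpha_n)s_n+\varepsilon_n+\alpha_n\max\{\zeta_n,0\}+c\Delta_n,$$
the last three terms are therefore negligible. Lemma 1.1 gives $s_n\to0$, so $x_n\to p$.

**Step 4.** *Construction of the extremal problem.*

From now on, $J$, $m$, $\varphi$, $k(\cdot)$ and $z(\cdot)$ refer to the datum $(K,0,a)$ of Lemma 1.5. The set $C=\mathbb R\times K$ is of type $\mathbf d$. Let $\mathbb B$ be the closed unit ball of its ambient space, and define
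$$B(t,\xi)=P_{\mathbb B}(t+2,\xi)-(1,0),\qquad A_i=B+(0,a_i)\quad(i=1,2). \tag{2.3}$$
The projection $P_{\mathbb B}$ is firmly nonexpansive and is the gradient of a convex function. Hence each $A_i$ is a $1$-inverse-strongly monotone gradient on the whole space. Take equal weights and $u=x_1=0$. Since $B(0)=0$, we have $0\in\Omega$, and so $P_\Omega u=0$.

Write $x_n=(t_n,\xi_n)$ and $\rho_n=\|(t_n+2,\xi_n)\|$. By induction, $t_n\ge0$, $\rho_n\ge2$ and
$$t_{n+1}=(1-\alpha_n)t_n+\frac{\gamma_n\lambda_n\|\xi_n\|^2}{\rho_n(\rho_n+t_n+2)}. \tag{2.4}$$
With $y_n$ now denoting the second component of the averaged step, we also have
$$\xi_{n+1}=\beta_n\xi_n+\gamma_ny_n,\qquad y_n=\frac12\sum_{i=1}^2P_K\big(\xi_n-\lambda_na_i-\lambda_n\xi_n/\rho_n\big). \tag{2.5}$$
By (2.4), any displacement from the apex of $K$ produces a drift in $t$. The next step shows that the displacement cannot be too small on average.

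**Step 5.** *The lower bound.*

Suppose that the iterates of Step 4 are bounded, and put $\omega_n=\sqrt{\lambda_n}+\sup_{j\ge n}\|x_j\|$. We show that, for all large $n$ and all $N>n$,
$$\sum_{j=n}^{N-1}\lambda_j^q\le c\,\omega_n\Big(1+\sum_{j=n}^{N-1}\alpha_j\Big), \tag{2.6}$$
with $c$ independent of $n$ and $N$. Unmarked sums below run over $n\le j<N$, and $\Gamma=\omega_n(1+\sum\alpha_j)$.

Summing (2.4) gives $\sum\lambda_j\|\xi_j\|^2\le c\Gamma$. Since $\{\lambda_j\}$ is nonincreasing,
$$\sum\lambda_j\|\xi_{j+1}\|^2\le\sum\lambda_j\|\xi_j\|^2+\lambda_n\omega_n^2\le c\Gamma.$$
By (2.5), $\gamma_j\|y_j\|\le\|\xi_j\|+\|\xi_{j+1}\|$. Therefore
$$\sum\lambda_j\big(\|\xi_j\|^2+\|y_j\|^2\big)\le c\Gamma. \tag{2.7}$$

By Lemma 1.5, we can fix $\delta\in(0,1)$ and $c_0>0$ such that
$$\varphi(\lambda)-\varphi(\delta\lambda)\ge c_0\lambda^{q-2}$$
for all small $\lambda$. Apply Lemma 1.3 to (2.5), with $\lambda=\lambda_j$, $x=\xi_j$, $g_1=g_2=\xi_j/\rho_j$ and $k=k(\delta\lambda_j)$. This choice of $k$ is allowed because $K$ is a cone. The comparison point is $z_j:=\lambda_j\bar k=z(\delta\lambda_j)/\delta$, and Lemma 1.2 gives
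$$\|z_j\|\le c\sqrt{\lambda_j},\qquad\sum\|z_{j+1}-z_j\|\le c\sqrt{\lambda_n}. \tag{2.8}$$

For $\lambda_j\le1$, the bound $\rho_j\ge2$ implies
$$-2\lambda_j\langle\bar g,\xi_j-z_j\rangle+\lambda_j^2\|g\|^2\le\lambda_j\|\xi_j\|\|z_j\|\le\delta\lambda_j\|z_j\|^2+\frac{\lambda_j}{4\delta}\|\xi_j\|^2.$$
From the definition (1.4),
$$\begin{aligned}\lambda_j^2\big(J(k)-m\big)+\delta\lambda_j\|z_j\|^2&=\lambda_j^2\varphi(\delta\lambda_j),\\ \lambda_j^2\big(J(l)-m\big)+\lambda_j\|y_j\|^2&\ge\lambda_j^2\varphi(\lambda_j).\end{aligned}$$
With $s_j:=\|\xi_j-z_j\|^2$, Lemma 1.3 thus yields
$$\|y_j-z_j\|^2\le s_j-c_0\lambda_j^q+\lambda_j\|y_j\|^2+\frac{\lambda_j}{4\delta}\|\xi_j\|^2.$$
Using (2.5), convexity and boundedness, we obtain
$$c_0\gamma_j\lambda_j^q\le s_j-s_{j+1}+\alpha_j\|z_j\|^2+c\|z_{j+1}-z_j\|+c\lambda_j\big(\|\xi_j\|^2+\|y_j\|^2\big).$$
Sum over $j$. Since $s_n\le c\,\omega_n$, estimates (2.7) and (2.8) give (2.6).

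Finally, assume (B) and take $N=n'$. Then $\sum_{j\in I_n}\lambda_j^q\le3c\,\omega_n$ for large $n$. These sums are therefore bounded if the iterates are bounded, and they tend to zero if $x_n\to0=P_\Omega u$. This proves that (i) implies (ii), together with the remaining assertions. $\square$

Theorem 2.1 describes the worst set of each type. A particular set can do much better, and for the semidefinite cone the exponent does not deteriorate with the order.

**Corollary 2.2.** *Fix $d\ge3$ and assume (A) and (B). The sequence (1.2) converges to $P_\Omega u$ for every problem over $\mathbb S^d_+\subset\mathbb S^d$ if and only if $\{\lambda_n^{7/3}\}$ is negligible.*

**Proof.** Sufficiency follows from Steps 1–3 and the second assertion of Lemma 1.4.

For necessity, take the problem of Step 4 with $\mathbf d=(2)$, so that $K=\mathbb S^2_+$ and $q=7/3$. Let $\iota(t,Y)=\operatorname{diag}(t,Y,0)$, a linear isometry of $\mathbb R\times\mathbb S^2$ into $\mathbb S^d$. The mappings $\iota A_i\iota^*$ are $1$-inverse-strongly monotone, and $0$ solves their averaged inequality over $\mathbb S^d_+$.

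For $t\ge0$ we have $P_{\mathbb S^d_+}\iota(t,Y)=\iota(t,P_KY)$, and all points projected in Step 4 have $t\ge0$. With $u=x_1=0$, the new iterates are therefore the images under $\iota$ of those in Step 4. Now apply (2.6). $\square$

In the next two results, $\mathcal P$ is one of two classes. It is either the class of problems over sets of a fixed type, with $q$ as in (1.3), or the class of problems over $\mathbb S^d_+$ for a fixed $d\ge3$, with $q=7/3$.

**Corollary 2.3.** *Assume (A), (B) and $\alpha_n\asymp\lambda_n^\theta$, where $\theta>1$. The sequence (1.2) converges strongly to $P_\Omega u$ for every problem in $\mathcal P$ if and only if $\theta<q$. If $\theta>q$, some problem in $\mathcal P$ has unbounded iterates.*

**Proof.** The sums $\sum_{j\in I_n}\lambda_j^q$ tend to zero if $\theta<q$. They stay away from zero if $\theta=q$, and tend to infinity if $\theta>q$. Apply Theorem 2.1, Corollary 2.2 and (2.6). $\square$

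For example, let $\alpha_n\asymp1/n$ and $\lambda_n=n^{-b}$ with $0<b<1$. The exact condition is $b>1/3$ for polyhedra and $b>3/7$ for $\mathbb S^d_+$ with $d\ge3$. For sets given by one $d\times d$ matrix inequality, it is $b>(2^d-1)/(2^{d+1}-1)$.

The same exponents replace square summability when the anchor is removed.

**Corollary 2.4.** *Assume (A), with $\alpha_n\equiv0$ and $\sum\lambda_n=\infty$. The sequence (1.2) converges to a point of $\Omega$ for every finite-dimensional problem in $\mathcal P$ if and only if $\sum\lambda_n^q<\infty$. If this series diverges, one such problem has unbounded iterates.*

**Proof.** If the series diverges, (2.6) shows that the iterates of the extremal problem are unbounded.

Suppose that it converges. For each $p\in\Omega$, the errors $\varepsilon_n$ in (2.2) are then summable. Dividing (2.2) by $\Pi_{n+1}$ shows that $s_n$ converges and that $\sum\lambda_nR_n<\infty$. Hence $\|x_n-p\|$ converges for each $p\in\Omega$, and $\liminf R_n=0$. By Step 2 and finite dimensionality, a subsequence of $\{x_n\}$ converges to some $x^*\in\Omega$. Taking $p=x^*$ gives $x_n\to x^*$. $\square$

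**Remark 2.5.** Under (A) and (B), Steps 1–3 prove convergence to $p=P_\Omega u$ over any closed convex set, provided that $\{\lambda_n^2\varphi(\lambda_n)\}$ is negligible. Since $\varphi(\lambda)\to0$, the condition $\lambda_n^2=O(\alpha_n)$ always suffices. Since $q\to2$ as $D\to\infty$, no exponent larger than $2$ serves for all spectrahedra at once. If $p\in\mathcal F$, then $k=0$ minimizes $J$ on $K_p^r$ and $\varphi\equiv0$, so no further restriction on the steps is needed.

**Remark 2.6.** Theorem 2.1 of [7] also applies a nonexpansive mapping $S:C\to C$ to the average. The gain over the exponent $2$ does not extend to that scheme, even on a half-plane. Take $C=\mathbb R\times[0,\infty)$, the constant mappings $A_{1,2}=(0,\mp1)$ with equal weights, $u=x_1=0$, and $S=I-B$ with $B$ as in (2.3). Then $S$ is a nonexpansive self-mapping of $C$, and $0$ is a fixed point of $S$ lying in $\Omega$.

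The averaged step has second coordinate at least $\lambda_n/2$. If the iterates are bounded, the computation in (2.4) gives
$$t_{n+1}\ge(1-\alpha_n)t_n+c\gamma_n\lambda_n^2.$$
Under (A) and (B), convergence to $0$ therefore forces $\{\lambda_n^2\}$ to be negligible.

## References

[1] A.B. Bakushinskii and B.T. Polyak, On the solution of variational inequalities, Soviet Math. Dokl., 15 (1974), 1705–1710.

[2] D.P. Bertsekas, Incremental gradient, subgradient, and proximal methods for convex optimization: a survey, arXiv:1507.01030.

[3] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl., 83 (1981), 495–530.

[4] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl., 48 (1974), 114–126.

[5] P.L. Combettes, Inconsistent signal feasibility problems: least-squares solutions in a product space, IEEE Trans. Signal Process., 42 (1994), 2955–2966.

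[6] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, Nonlinear Anal., 61 (2005), 341–350.

[7] Y. Li, Iterative algorithm for a convex feasibility problem, An. Şt. Univ. Ovidius Constanţa, 18(1) (2010), 205–218.

[8] B.F. Lourenço, M. Muramatsu and T. Tsuchiya, Facial reduction and partial polyhedrality, SIAM J. Optim., 28 (2018), 2304–2326.

[9] A. Nedić, A. Ozdaglar and P.A. Parrilo, Constrained consensus and optimization in multi-agent networks, IEEE Trans. Automat. Control, 55 (2010), 922–938.

[10] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl., 72 (1979), 383–390.

[11] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, SIAM J. Optim., 34 (2024), 977–1005.

[12] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10 (2000), 1228–1248.

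[13] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc., 66 (2002), 240–256.

[14] H. Yuan, M. Zaheer and S. Reddi, Federated composite optimization, Proc. 38th International Conference on Machine Learning, 2021; arXiv:2011.08474.
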